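\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{adjustbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ff}{\mathfrak{F}}
\newcommand{\Hf}{\mathfrak{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Step}{\texttt{Step}}
\newcommand{\alg}{\texttt{R-Slide}}

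\title{Dimension-Free Complexity of Nonsmooth Nonconvex Optimization\\ with Stochastic Monotone Variational Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a Lipschitz objective, possibly nonsmooth and nonconvex, over the solution set of a monotone variational inequality (VI) on a compact convex set. Both levels are accessed through unbiased stochastic oracles with bounded second moments. The objective is assumed to be the line integral of its mean oracle, and no error bound is imposed on the VI. The goal is a point whose feasibility gap and whose Goldstein-type Frank--Wolfe gap of radius $\rho$ are both at most $\epsilon$ in expectation. We give a projection method that uses $\Oc(\min\{\rho^{-1}\epsilon^{-5},\epsilon^{-7}\})$ samples of the inner operator and $\Oc(\rho^{-1}\epsilon^{-3})$ samples of the outer one. We then prove that, for all sufficiently small $\rho$ and $\epsilon$, no randomized algorithm has a dimension-free inner complexity of smaller order, whatever its budget of outer samples. The optimal inner cost therefore has a phase transition: it grows like $1/\rho$ until $\rho=\epsilon^2$ and then stays at $\Theta(\epsilon^{-7})$. The outer complexity of the method is also optimal when $\rho\ge\epsilon^2$.
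\end{abstract}

\noindent\textbf{Keywords:} Bilevel variational inequalities, Nonconvex optimization, Goldstein stationarity, Stochastic methods, Lower complexity bounds.

\section{Introduction}
Let $X\subset\R^n$ be compact and convex, and let $F:X\to\R^n$ be monotone and possibly discontinuous. The variational inequality $\mathrm{VI}(F,X)$ has the solution set
\begin{equation}\label{eq:VI}
X_F^*:=\{y\in X:\ \ip{F(y)}{x-y}\ge0\quad\forall x\in X\}.
\end{equation}
This paper concerns the selection problem
\begin{equation}\label{eq:problem}
\min_{x\in X_F^*}f(x),
\end{equation}
where $f$ is Lipschitz but need not be smooth or convex. We call $F$ the \emph{inner} operator and the generalized gradient $H$ of $f$ the \emph{outer} operator. Only noisy evaluations of either are available. The stationarity condition of \eqref{eq:problem} is a bilevel variational inequality (BVI) with a nonmonotone outer operator. A basic example is the search for the worst equilibrium of a monotone game \cite{SY}. If the social cost is the largest of several convex costs, this objective is both nonconvex and nonsmooth.

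Khalafi and Boob \cite{KB} solved nonsmooth stochastic BVIs with a \emph{monotone} outer operator using $\Oc(\epsilon^{-4})$ samples. They counted the evaluations of the two operators separately, and they named stochastic VI-constrained nonconvex optimization as an open direction. That direction presents two obstacles. First, the regularized operator $F+\eta H$ is now neither monotone nor a gradient field, so neither VI arguments nor descent arguments apply to it. Second, without an error bound, a point with a small feasibility gap can be far from $X_F^*$, so the projection onto $X_F^*$ cannot be approximated in the usual way. We overcome both obstacles and determine how many inner samples the problem requires.

\medskip\noindent\textbf{Related work:}
\textbf{Bilevel variational inequalities.} For convex objectives, iterative Tikhonov regularization gives $\Oc(\epsilon^{-4})$ complexity in deterministic \cite{KY} and stochastic \cite{JYE} settings. For monotone outer operators, the known bounds include $\Oc(\epsilon^{-2})$ with exact Lipschitz operators \cite{SY} and $\Oc(\epsilon^{-4})$ with nonsmooth stochastic ones \cite{KB}. Later work treats finite sums \cite{DESSS} and last-iterate residuals \cite{BCCH}, again with a monotone outer level.

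\noindent\textbf{Nonconvex outer objectives.} The closest work is that of Samadi and Yousefian \cite{SY}. Their inexactly projected gradient method addresses \eqref{eq:problem} when $f$ is smooth, $F$ is Lipschitz, both oracles are exact, and the inner VI is weakly sharp. When the inner problem is smooth convex minimization, conditional gradient methods control the Frank--Wolfe gap of a smooth objective over the inner solution set without an error bound \cite{JAMH,CJAHM}. These methods use values of the inner objective, which a VI does not provide.

\noindent\textbf{Nonsmooth nonconvex optimization.} Zhang et al.\ \cite{ZLJSJ} obtained dimension-free rates for the stationarity notion of Goldstein \cite{Gold}. Cutkosky, Mehta and Orabona \cite{CMO} reached $\Oc(\rho^{-1}\epsilon^{-3})$ stochastic gradients by a reduction to online learning. The reduction has been extended to composite objectives \cite{LTY} and to explicitly given convex constraints \cite{BK}. The latter paper also studies a Goldstein version of the Frank--Wolfe gap.

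\noindent\textbf{Lower bounds.} Our lower bound builds on the zero-chains of Carmon et al.\ \cite{CDHS} and the randomly masked oracles of Arjevani et al.\ \cite{ACDFSW}. These tools have been applied to bilevel problems with a parametric, strongly convex inner level \cite{KKL,Ji}, where the inner solution is unique and no selection takes place. For selection among the minimizers of a convex function by a convex objective, the deterministic complexity matches the single-level one up to logarithms \cite{ZCXZ}.

\medskip\noindent\textbf{Contributions:}
We work under the assumptions of Section~\ref{sec:prelim} and state the results here for a common tolerance $\epsilon$ at the two levels.

\textbf{First}, we give a method, \alg, that finds an approximately feasible, approximately Goldstein-stationary point with $\Oc(\rho^{-1}\epsilon^{-5})$ inner and $\Oc(\rho^{-1}\epsilon^{-3})$ outer samples. It projects only onto $X$. Its outer count equals the rate of \cite{CMO} for unconstrained problems. We know of no published guarantee for \eqref{eq:problem} in this nonsmooth stochastic setting.

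\textbf{Second}, we show that the inner cost saturates. With the same order of outer samples, \alg\ needs only $\Oc(\epsilon^{-7})$ inner samples, however small $\rho$ is.

\textbf{Finally}, we prove a matching lower bound of $\Omega(\min\{\rho^{-1}\epsilon^{-5},\epsilon^{-7}\})$ inner samples for all sufficiently small $\rho$ and $\epsilon$. It holds in high dimension for every randomized algorithm and every finite budget of outer samples. The same instance shows that the outer count is optimal for $\rho\ge\epsilon^2$. Table~\ref{tab} places these results next to earlier ones.

\begin{table}[h]
\centering
\caption{Settings and operator complexities. The outer criteria of the first three rows differ from ours.}\label{tab}
\begin{adjustbox}{width=\textwidth}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Method & Inner problem & Nonconvex $f$ & Nonsmooth & Stochastic & Calls to $F$ & Calls to $H$\\
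\hline
R-OpEx \cite{KB} & monotone VI & no & yes & yes & $\Oc(\epsilon^{-4})$ & $\Oc(\epsilon^{-4})$\\
IPR-EG \cite{SY} & weakly sharp VI$^{\ast}$ & yes & no & no & $\widetilde\Oc(\epsilon^{-3\mathcal M-2})$ & $\widetilde\Oc(\epsilon^{-3\mathcal M-2})$\\
SBCGI \cite{CJAHM} & convex minimization$^{\dagger}$ & yes & no & yes & $\widetilde\Oc(\epsilon^{-3})$ & $\widetilde\Oc(\epsilon^{-3})$\\
\hline
\alg & monotone VI & yes & yes & yes & $\Oc(\min\{\rho^{-1}\epsilon^{-5},\epsilon^{-7}\})$ & $\Oc(\rho^{-1}\epsilon^{-3})$\\
Lower bound & monotone VI & yes & yes & yes & $\Omega(\min\{\rho^{-1}\epsilon^{-5},\epsilon^{-7}\})$ & $\Omega(\min\{\rho^{-1}\epsilon^{-3},\epsilon^{-5}\})$\\
\hline
\end{tabular}
\end{adjustbox}
\begin{minipage}{\textwidth}\footnotesize
$^\ast$ Sharpness of order $\mathcal M$; we list the total iteration count. It is $\widetilde\Oc(\epsilon^{-2})$ if $\mathcal M=1$ and a regularization threshold is known.\\
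$^\dagger$ With smooth sample functions, sub-Gaussian noise and access to inner function values.
\end{minipage}
\end{table}

\paragraph{Outline:}
Section~\ref{sec:prelim} fixes the assumptions and the criteria. Section~\ref{sec:method} presents \alg, and Section~\ref{sec:upper} states its guarantees. Section~\ref{sec:lower} gives the lower bound and the hard instance. Section~\ref{sec:conclusion} discusses what remains open. The proofs are in the Appendix.

\section{Notation and preliminaries}\label{sec:prelim}
We write $[m]=\{1,\dots,m\}$ and $[a]_+=\max\{a,0\}$. The norm $\norm{\cdot}$ is Euclidean, $\norm{\cdot}_1$ is the $\ell_1$ norm, and $\proj_X$ is the Euclidean projection. The set $X$ has diameter at most $D$. The operator $F$ is Borel and monotone, that is, $\ip{F(x)-F(y)}{x-y}\ge0$ on $X$, and $X_F^*$ is nonempty. The objective $f$ and the Borel map $H:X\to\R^n$ satisfy
\begin{equation}\label{eq:line}
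f(y)-f(x)=\int_0^1\ip{H(x+t(y-x))}{y-x}\,dt\qquad\forall x,y\in X.
\end{equation}
This holds for differentiable Lipschitz functions with $H=\nabla f$. It also holds for Borel selections of the Clarke subdifferential of locally Lipschitz functions that are convex, concave or semialgebraic \cite{BP}.

\paragraph{Stochastic approximation of operators.}
A call to the inner or outer oracle at $x\in X$ draws a fresh independent sample $\xi$ and returns $\Ff(x,\xi)$ or $\Hf(x,\xi)$, respectively, where
\begin{equation}\label{eq:oracle}
\E\,\Ff(x,\xi)=F(x),\quad \E\norm{\Ff(x,\xi)}^2\le C_F^2,\qquad
\E\,\Hf(x,\xi)=H(x),\quad \E\norm{\Hf(x,\xi)}^2\le C_H^2 .
\end{equation}
An \emph{algorithm with budgets $(N_F,N_H)$} knows $X$ and the constants. It chooses each oracle and query point as a measurable function of a random seed and the previous answers. After at most $N_F$ inner and $N_H$ outer calls, it returns a point of $X$.

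\paragraph{Convergence criteria.}
We measure feasibility as in \cite{SY,KB}.
\begin{definition}
The \emph{feasibility gap} of $x\in X$ is $\Gap(x):=\sup_{y\in X}\ip{F(y)}{x-y}$.
\end{definition}
This function is nonnegative, convex and $C_F$-Lipschitz on $X$. For the outer level we take the Frank--Wolfe gap over the \emph{exact} solution set, as in \cite{JAMH,CJAHM}, and allow Goldstein's averaging of nearby gradients.
\begin{definition}
For $\rho\ge0$, let $H_\rho(x)$ be the closed convex hull of $\{H(x'):x'\in X,\ \norm{x'-x}\le\rho\}$. The \emph{stationarity gap} of $x\in X$ is
\[
S_\rho(x):=\inf_{g\in H_\rho(x)}\ \sup_{y\in X_F^*}\ip{g}{x-y}.
\]
A random point $\bar x\in X$ is an \emph{$(\epsilon_f,\epsilon_o,\rho)$-solution} if $\E\Gap(\bar x)\le\epsilon_f$ and $\E[S_\rho(\bar x)]_+\le\epsilon_o$.
\end{definition}
The gap $S_\rho$ can be negative outside $X_F^*$. Taking the positive part prevents such values from cancelling positive ones in expectation.

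\paragraph{Normalization.}
By rescaling $X$, $F$ and $f$, we assume that $D=C_F=C_H=1$. In particular, $f$ is $1$-Lipschitz. The results for general constants follow from the substitution
\begin{equation}\label{eq:scale}
(\epsilon_f,\epsilon_o,\rho)\ \longmapsto\ \Big(\frac{\epsilon_f}{C_FD},\frac{\epsilon_o}{C_HD},\frac{\rho}{D}\Big).
\end{equation}
The symbols $\Oc$, $\Omega$ and $\Theta$ in our results hide only absolute constants.

\section{The regularized sliding method}\label{sec:method}
The method keeps descent on $f$ separate from the solution of the VI. Its basic step, Algorithm~\ref{alg:step}, computes a point $v$ with a small feasibility gap and may then move the current point $x$ a fraction $\rho$ of the way toward $v$. Such moves preserve approximate feasibility because $\Gap$ is convex. The point $v$ need not be close to $X_F^*$.

To find $v$, we sample $H$ at random points of a short path, as in the online-to-nonconvex conversion of \cite{CMO}. Each sample $g_j$ defines a proximal subproblem for the regularized operator $F+\eta g_j$, which is monotone. We spend $m$ inner samples on this subproblem before sampling $H$ again. This is the sliding idea of Lan \cite{Lan}, implemented with dual averaging \cite{Nes,Xiao}. The parameters are
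\begin{equation}\label{eq:params}
\gamma=\frac{\epsilon_o}{150},\qquad\eta=\frac{\epsilon_f}{20},\qquad W=\lceil\gamma^{-2}\rceil,\qquad m=\lceil\eta^{-2}\rceil,\qquad A_k=\frac{k(k+1)}2 .
\end{equation}

\begin{algorithm}[ht]
\caption{$\Step(x;F,f,\rho)$}\label{alg:step}
\begin{algorithmic}[1]
\State $u_1\gets x$, $p_0\gets x$
\For{$j=1,\dots,W$}
\State $p_j\gets p_{j-1}+\frac{\rho}{W}(u_j-x)$
\State $g_j\gets$ the answer of the outer oracle at a uniformly random point of $[p_{j-1},p_j]$
\For{$k=1,\dots,m$}
\State $z_{j,k}\gets\proj_X\big(u_j-\gamma g_j-\frac{\gamma}{\eta A_k}\sum_{i<k}i\,\Ff_{j,i}\big)$
\State $\Ff_{j,k}\gets$ the answer of the inner oracle at $z_{j,k}$
\EndFor
\State $u_{j+1}\gets\proj_X\big(u_j-\gamma g_j-\frac{\gamma}{\eta A_m}\sum_{i\le m}i\,\Ff_{j,i}\big)$,\quad $v_j\gets\frac1{A_m}\sum_{k\le m}k\,z_{j,k}$
\EndFor
\State $v\gets\frac1W\sum_jv_j$,\quad $a\gets\frac1W\sum_j\big[\ip{g_j}{x-u_j}-\norm{v_j-u_j}\big]$
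\State \Return $x^+=x+\rho(v-x)$ if $a>0$, and $x^+=x$ otherwise
\end{algorithmic}
\end{algorithm}

When $\rho$ is very small, repeating this step wastes inner samples. Algorithm~\ref{alg:main} then keeps two copies of the variable, joined by the quadratic penalty of the Moreau envelope:
\begin{equation}\label{eq:Phi}
\Phi(x,\hat x):=f(\hat x)+\frac1{2\eta}\norm{x-\hat x}^2 .
\end{equation}
The copy $\hat x$ takes many short steps and ignores the VI. The copy $x$ is responsible for the VI but sees only the quadratic term, so it can take steps of size about $\eta\gamma$ for any $\rho$. A call of \Step\ with the zero operator uses no inner samples. A call with a known linear objective uses no outer samples.

\begin{algorithm}[ht]
\caption{\textbf{R}egularized \textbf{Slid}ing (\alg) method}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in X$ and $\epsilon_f,\epsilon_o,\rho\in(0,1]$
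\State $x_1\gets$ the point $v$ computed by $\Step(x_0;F,0,1)$
\If{$\rho\ge\eta\gamma$}
\State $\beta\gets\rho$,\quad $T\gets\lceil1/(\beta\gamma)\rceil$
\State $x_{t+1}\gets\Step(x_t;F,f,\beta)$ for $t=1,\dots,T$
\State \Return $\bar x=x_t$ for a uniformly random $t\in[T]$
\Else
\State $J\gets\lfloor\eta\gamma/\rho\rfloor$,\quad $\beta\gets J\rho$,\quad $T\gets\lceil1/(\beta\gamma)\rceil$,\quad $\hat x_{1,1}\gets x_1$
\For{$t=1,\dots,T$}
\State if $\norm{x_t-\hat x_{t,1}}>2\eta$, reset $\hat x_{t,1}\gets x_t$
\State $c_t\gets(x_t-\hat x_{t,1})/\eta$,\quad $x_{t+1}\gets\Step\big(x_t;F,\tfrac12\ip{c_t}{\cdot},\beta\big)$
\State $\hat x_{t,i+1}\gets\Step\big(\hat x_{t,i};0,\tfrac13(f-\ip{c_t}{\cdot}),\rho\big)$ for $i=1,\dots,J$
\State $\hat x_{t+1,1}\gets\hat x_{t,J+1}$
\EndFor
\State \Return $\bar x=\hat x_{t,i}$ for a uniformly random $(t,i)\in[T]\times[J]$
\EndIf
\end{algorithmic}
\end{algorithm}

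\section{Convergence analysis of the R-Slide method}\label{sec:upper}
The analysis rests on the observable quantity $a$ in Algorithm~\ref{alg:step}. A large value of $a$ gives descent, and a small value certifies stationarity.

\begin{lemma}\label{lem:step}
Let $x\in X$ and $\rho\in(0,1]$, and run Algorithm~\ref{alg:step} with the parameters \eqref{eq:params}. There are a random vector $g\in H_\rho(x)$ and a random variable $R\ge0$ with $\E R\le14\gamma$ such that
\begin{subequations}
\begin{align}
f(x^+)&\le f(x)-\rho\,([a]_+-R),\label{eq:descent}\\
\ip{g}{x-y}&\le[a]_++R\qquad\forall y\in X_F^*,\label{eq:cert}\\
\Gap(v)&\le\eta\,(2+R).\label{eq:feas}
\end{align}
\end{subequations}
\end{lemma}

\begin{theorem}\label{thm:upper}
Under the assumptions of Section~\ref{sec:prelim}, for any $\epsilon_f,\epsilon_o,\rho\in(0,1]$, Algorithm~\ref{alg:main} returns an $(\epsilon_f,\epsilon_o,\rho)$-solution with
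\begin{equation}\label{eq:upper}
N_F=\Oc\Big(\frac{1}{\epsilon_f^2\,\epsilon_o^3\,\max\{\rho,\epsilon_f\epsilon_o\}}\Big),\qquad
N_H=\Oc\Big(\frac1{\rho\,\epsilon_o^3}\Big),
\end{equation}
and $\Oc(N_F+N_H)$ projections onto $X$.
\end{theorem}

\begin{remark}
Suppose that the inner VI is $\alpha$-weakly sharp, meaning that $\ip{F(y)}{x-y}\ge\alpha\dist(x,X_F^*)$ for all $x\in X$ and $y\in X_F^*$. Then $\dist(x,X_F^*)\le\Gap(x)/\alpha$. Since $S_\rho(x)\ge-\dist(x,X_F^*)$, the output also satisfies the two-sided bound $\E|S_\rho(\bar x)|\le\epsilon_o+\epsilon_f/\alpha$. The method does not need to know $\alpha$.
\end{remark}

\begin{remark}\label{rem:C1}
If $\norm{H(x)-H(x')}\le\epsilon$ whenever $\norm{x-x'}\le\rho$, then $S_0\le S_\rho+\epsilon$. Hence, for a continuously differentiable objective whose gradient has a known modulus of continuity, $\Oc(\epsilon^{-7})$ inner samples suffice for an $(\epsilon,\epsilon,0)$-solution. This count does not depend on the modulus.
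\end{remark}

\section{Lower complexity bounds}\label{sec:lower}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $0<\epsilon_f\le\epsilon_o\le c$ and $0\le\rho\le c$, and let $N_F,N_H$ be finite budgets such that
\begin{equation}\label{eq:lower}
N_F\le\frac{c}{\epsilon_f^2\,\epsilon_o^3\,\max\{\rho,\epsilon_o^2\}}
\qquad\text{or}\qquad
N_H\le\frac{c}{\epsilon_o^3\,\max\{\rho,\epsilon_o^2\}} .
\end{equation}
Then there are a dimension $n$ and a compact convex set $X\subset\R^n$ such that every algorithm with these budgets fails to return an $(\epsilon_f,\epsilon_o,\rho)$-solution for some instance on $X$ satisfying the assumptions of Section~\ref{sec:prelim}. In this instance, $F$ is continuous and $f$ is continuously differentiable.
\end{theorem}

Comparing \eqref{eq:upper} with \eqref{eq:lower} gives the main conclusion.

\begin{corollary}
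For $\epsilon_f=\epsilon_o=\epsilon\le c$ and $0<\rho\le c$, the optimal dimension-free inner complexity is
\[
\Theta\big(\min\{\rho^{-1}\epsilon^{-5},\ \epsilon^{-7}\}\big).
\]
For $\epsilon_f\le\epsilon_o\le c$ and $\epsilon_o^2\le\rho\le c$, the optimal dimension-free inner and outer complexities are $\Theta(\rho^{-1}\epsilon_f^{-2}\epsilon_o^{-3})$ and $\Theta(\rho^{-1}\epsilon_o^{-3})$, and \alg\ attains both at once.
\end{corollary}

The case $\rho=0$ of Theorem~\ref{thm:lower} shows that the count in Remark~\ref{rem:C1} is also the best one that is independent of the modulus of continuity.

\subsection{The hard instance}
Fix a number $\ell\in(0,1/40]$ and an integer $B\ge3$ such that $h:=1/B\ge\ell^2$. Put $I=\lfloor1/\ell\rfloor$. Later, $\ell$ will be of order $\epsilon_o$ and $h$ of order $\max\{\rho,\epsilon_o^2\}$.

The instance has $I$ \emph{rounds} of $B$ \emph{stages} each. Stage $t$ of round $i$ has two coordinates $x_{i,t},w_{i,t}$, and the round ends with a \emph{key} $\kappa_i$. With two more coordinates $s$ and $\lambda$, the domain is
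\[
X_0:=\big\{z=(s,x,w,\kappa,\lambda)\ge0:\ s\le1,\ \ \norm{(x,w)}_1\le10,\ \ \norm{\kappa}\le6,\ \ \lambda\le1\big\}\subset\R^d .
\]
We order the $d$ coordinates as
\begin{equation}\label{eq:order}
s;\quad x_{1,1},w_{1,1},\dots,x_{1,B},w_{1,B},\kappa_1;\quad\dots;\quad x_{I,1},w_{I,1},\dots,x_{I,B},w_{I,B},\kappa_I;\quad\lambda .
\end{equation}
We call the $w_{i,t}$ \emph{inner coordinates}, and the $x_{i,t}$ and $\kappa_i$ \emph{outer coordinates}.

Let $q$ be the one-sided Huber function, defined by $q(0)=0$ and $q'(t)=\min\{[t]_+,1\}$. It is convex, it satisfies $t-\frac12\le q(t)\le[t]_+$, and $q(t)\ge t/4$ for $t\ge\frac12$. Define
\[
\Gamma(t)=q(8t)-q(8t-1),\qquad\Lambda(t)=t-q(t-3),\qquad U(t)=h\,q(t/h)-q(t-3).
\]
The following properties are immediate.
\begin{itemize}
\item $\Gamma=0$ on $(-\infty,0]$, $\Gamma=1$ on $[\frac14,\infty)$, and $0\le\Gamma'\le8$.
\item For $t\ge0$ we have $0\le\Lambda(t)\le\min\{t,\frac72\}$ and $0\le\Lambda'(t)\le1$. Also, $\Lambda'=1$ on $[0,3]$ and $\Lambda'=0$ on $[4,\infty)$.
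\item $0\le U'\le1$, $U'(0)=0$, $U'=1$ on $[h,3]$, and $U'=0$ on $[4,\infty)$.
\end{itemize}

\paragraph{The objective.}
A bar denotes division by $h$, as in $\bar x_{i,t}=x_{i,t}/h$. The progress made in round $i$ is
\[
P_i(z):=h\sum_{t=1}^B\Big[\Gamma(\bar w_{i,t-1})\Lambda(\bar x_{i,t})+q\big(\bar x_{i,t}-q(\bar w_{i,t})-1\big)\Big]+h\,\Gamma(\bar w_{i,B})\Lambda(\bar\kappa_i),
\]
with the convention $\Gamma(\bar w_{i,0})=1$. Let $\kappa_{\ge i}$ be the vector $\kappa$ with its first $i-1$ entries set to zero, and let $\tau_i=\norm{\kappa_{\ge i}}$. Round $i$ has the weight $\omega_i:=\Gamma(\tau_{i-1}-1)-\Gamma(\tau_i-1)$, with the convention $\Gamma(\tau_0-1)=1$. The weights are nonnegative and sum to at most one. We set
\begin{equation}\label{eq:f0}
\Psi(z):=\sum_{i=1}^I\big[1000\,U(\tau_i)+\omega_iP_i(z)\big],\qquad f_0(z):=2s-\ell\,\Psi(z).
\end{equation}

\paragraph{The operator.}
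Let $V_i(z):=h\sum_{t=1}^Bq(\bar x_{i,t}-\bar w_{i,t})$ and $Y:=\ell\sum_{i=1}^IV_i$. Writing $e_s$ and $e_\lambda$ for the coordinate vectors of $s$ and $\lambda$, we set
\begin{equation}\label{eq:F0}
F_0(z):=\Big(\frac{Y(z)}2+\lambda\Big)\nabla Y(z)+\Big(\frac s2-Y(z)-\lambda\Big)e_s+\frac\lambda2\,e_\lambda .
\end{equation}

\subsection{Properties of the instance}
At the first unfinished stage, the objective rewards an increase of $x_{i,t}$. An exact solution of the VI can collect this reward by increasing $w_{i,t}$ as well. An algorithm must first discover the direction of $w_{i,t}$, and its only evidence is a component of $F_0$ of size $\Oc(\ell^2)$. Ignoring $w_{i,t}$ costs order $\ell$, either through $s$ or through the feasibility gap. The gap is this large because its supremum ranges over points with large $\lambda$, which the algorithm never finds.

The keys switch finished rounds off. This lets $IB$ stages fit in a bounded set while $f_0$ stays Lipschitz. One round contributes a gradient of norm up to order $\ell\sqrt B$, which explains the condition $h\ge\ell^2$ and the threshold $\rho=\epsilon_o^2$.

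\begin{lemma}\label{lem:chain}
\begin{enumerate}
\item[(a)] On $X_0$, the maps $F_0$ and $\nabla f_0$ are continuous, $\norm{F_0}\le6$, and $\norm{\nabla f_0}\le1300$. The operator $F_0$ is monotone, and it vanishes at every point with $s=\lambda=0$ and $x=w$.
\item[(b)] Suppose that $z\in X_0$ vanishes after its first $k$ coordinates in the order \eqref{eq:order}, where $1\le k<d$. Then $F_0(z)$ and $\nabla f_0(z)$ vanish after their first $k+1$ coordinates. Entry $k+1$ of $F_0(z)$ has absolute value at most $5\ell^2$, and it is zero unless that coordinate is inner. Entry $k+1$ of $\nabla f_0(z)$ has absolute value at most $\ell$, and it is zero unless that coordinate is outer.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:key}
Let $0\le r\le h/300$. For the instance $(X_0,F_0,f_0)$, every $z\in X_0$ with $\kappa_I<2h$ and $\lambda\le\frac12$ satisfies
\begin{equation}\label{eq:key}
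S_r(z)+8\Gap(z)\ge\frac\ell8 .
\end{equation}
\end{lemma}

To prove Theorem~\ref{thm:lower}, we hide each coordinate among many decoys and use the oracle noise to delay its discovery.

\section{Conclusion and discussion}\label{sec:conclusion}
Nonsmooth nonconvex selection among the solutions of a stochastic monotone VI admits dimension-free stationarity guarantees without an error bound. For equal small tolerances and a small radius, its inner complexity is $\Theta(\min\{\rho^{-1}\epsilon^{-5},\epsilon^{-7}\})$. Even for a fixed small $\rho$, this exceeds the $\Oc(\epsilon^{-4})$ bound available for a monotone outer operator.

Some regimes remain open. The inner bounds differ by a factor of at most $\epsilon_o/\epsilon_f$ when $\epsilon_f\ll\epsilon_o$ and $\rho<\epsilon_o^2$, and we do not prove tightness for $\epsilon_f\gg\epsilon_o$. The outer bound is shown to be optimal only for $\rho\ge\epsilon_o^2$. Finally, the lower bound uses high dimension and noise that is controlled only through its second moment. It does not cover exact oracles, light-tailed noise, or oracles that allow one sample to be evaluated at several points.

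\appendix
\section{Appendix}
\subsection{Analysis of Lemma \ref{lem:step}}
We begin with two standard estimates.

\begin{proposition}\label{prop:noise}
Let $d_1,\dots,d_N$ be martingale differences with conditional second moments at most one. Let $y_i\in X$ be predictable, and let $\mu_i$ be deterministic weights. Then
\[
\E\sup_{y\in X}\Big|\sum_i\mu_i\ip{d_i}{y_i-y}\Big|\le2\Big(\sum_i\mu_i^2\Big)^{1/2}.
\]
\end{proposition}
\begin{proof}
Fix $y_0\in X$. The supremum is at most $|\sum_i\mu_i\ip{d_i}{y_i-y_0}|+\norm{\sum_i\mu_id_i}$. By orthogonality of martingale differences, each of these two terms has second moment at most $\sum_i\mu_i^2$.
\end{proof}

\begin{proposition}\label{prop:slide}
In Algorithm~\ref{alg:step}, for every $j\in[W]$ and $y\in X$,
\begin{multline}\label{eq:slide}
\frac1{\eta A_m}\sum_{k=1}^mk\ip{\Ff_{j,k}}{z_{j,k}-y}+\ip{g_j}{v_j-y}+\frac{\norm{v_j-u_j}^2}{2\gamma}\\
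\le\frac{\norm{u_j-y}^2-\norm{u_{j+1}-y}^2}{2\gamma}+\frac{\gamma}{\eta^2A_m}\sum_{k=1}^m\norm{\Ff_{j,k}}^2 .
\end{multline}
\end{proposition}
\begin{proof}
Write $z_k=z_{j,k}$ and $G_k=\Ff_{j,k}/\eta$, and put
\[
\psi(z)=\ip{g_j}{z}+\frac{\norm{z-u_j}^2}{2\gamma},\qquad L_k(z)=\sum_{i\le k}i\,\big(\ip{G_i}{z}+\psi(z)\big),\qquad L_0=0 .
\]
The point $z_k$ minimizes $L_{k-1}+k\psi$ over $X$, and this function is $(A_k/\gamma)$-strongly convex. Hence, for $z\in X$,
\begin{align*}
L_k(z)&\ge L_{k-1}(z_k)+k\psi(z_k)+\frac{A_k}{2\gamma}\norm{z-z_k}^2+k\ip{G_k}{z}\\
&\ge\min_XL_{k-1}+k\big(\psi(z_k)+\ip{G_k}{z_k}\big)-\gamma\norm{G_k}^2,
\end{align*}
by Young's inequality and $k^2\le2A_k$. Minimize over $z$ and sum over $k$. Since $u_{j+1}$ minimizes $L_m$ over $X$, we obtain
\[
\sum_{k=1}^mk\big(\psi(z_k)+\ip{G_k}{z_k}\big)-\gamma\sum_{k=1}^m\norm{G_k}^2\le\min_XL_m\le L_m(y)-\frac{A_m}{2\gamma}\norm{u_{j+1}-y}^2 .
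\]
Dividing by $A_m$ and using $A_m\psi(v_j)\le\sum_kk\psi(z_k)$ gives \eqref{eq:slide}.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:step}}
\begin{proof}
Each $p_j$ is a convex combination of $x,u_1,\dots,u_j$ and lies within distance $\rho$ of $x$. Let $\bar g_j$ be the conditional mean of $g_j$ given everything that precedes the choice of the random point on $[p_{j-1},p_j]$. It is the average of $H$ over that segment. Thus $\bar g_j\in H_\rho(x)$, and so $g:=\frac1W\sum_j\bar g_j\in H_\rho(x)$. By \eqref{eq:line},
\begin{equation}\label{eq:path}
f(p_W)-f(x)=\frac\rho W\sum_j\ip{\bar g_j}{u_j-x}.
\end{equation}
Define the nonnegative random variables
\begin{gather*}
e:=\sup_{y\in X}\Big|\frac1W\sum_j\ip{g_j-\bar g_j}{u_j-y}\Big|,\qquad Q:=\frac{\gamma}{2W}\sum_j(1+\norm{g_j})^2,\\
Z:=\frac1{2\gamma W}+\frac{\gamma}{\eta^2A_mW}\sum_{j,k}\norm{\Ff_{j,k}}^2+\frac1\eta\sup_{y\in X}\Big|\sum_{j,k}\frac{k}{A_mW}\ip{\Ff_{j,k}-F(z_{j,k})}{z_{j,k}-y}\Big| .
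\end{gather*}
We have $\E Q\le2\gamma$, and Proposition~\ref{prop:noise} gives $\E e\le2/\sqrt W\le2\gamma$. Since $\sum_{j,k}(k/(A_mW))^2\le4/(3mW)$, the same proposition gives
\[
\E Z\le\frac1{2\gamma W}+\frac{2\gamma}{\eta^2(m+1)}+\frac{3}{\eta\sqrt{mW}}\le6\gamma .
\]
Therefore $R:=Z+Q+3e$ satisfies $\E R\le14\gamma$.

Average \eqref{eq:slide} over $j$ and use $\ip{F(z_{j,k})}{z_{j,k}-y}\ge\ip{F(y)}{z_{j,k}-y}$. For every $y\in X$, this yields
\begin{equation}\label{eq:avg}
\frac1\eta\ip{F(y)}{v-y}+\frac1W\sum_j\Big[\ip{g_j}{v_j-y}+\frac{\norm{v_j-u_j}^2}{2\gamma}\Big]\le Z .
\end{equation}
Next, split $x-y=(x-u_j)+(u_j-y)$ and replace $\bar g_j$ by $g_j$ in both parts. By the definition of $a$ and Young's inequality,
\begin{align*}
\ip{g}{x-y}&\le a+2e+\frac1W\sum_j\Big[(1+\norm{g_j})\norm{v_j-u_j}+\ip{g_j}{v_j-y}\Big]\\
&\le a+2e+Q+\frac1W\sum_j\Big[\frac{\norm{v_j-u_j}^2}{2\gamma}+\ip{g_j}{v_j-y}\Big].
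\end{align*}
Together with \eqref{eq:avg}, this gives
\begin{equation}\label{eq:master}
\frac1\eta\ip{F(y)}{v-y}+\ip{g}{x-y}\le a+Z+Q+2e\qquad\forall y\in X .
\end{equation}
For $y\in X_F^*$ the first term is nonnegative, which proves \eqref{eq:cert}. For general $y$ we use $\ip{g}{x-y}\ge-1$ and $a\le1+e$, which proves \eqref{eq:feas}.

Finally, \eqref{eq:descent} is trivial if $a\le0$. If $a>0$, then $\norm{x^+-p_W}\le\frac\rho W\sum_j\norm{v_j-u_j}$. The Lipschitz continuity of $f$ and \eqref{eq:path} then give $f(x^+)\le f(x)-\rho a+\rho e$.
\end{proof}

\subsection{Analysis of Theorem \ref{thm:upper}}
\begin{proof}
The reset ensures that $\norm{c_t}\le2$. The oracles $c_t/2$ and $(\Hf-c_t)/3$ therefore have second moments at most one, and Lemma~\ref{lem:step} applies to every call of \Step, conditionally on the past. Let $R_0$ be the error term of the initial call. Let $a_t,R_t$ belong to the call at $x_t$, and let $a_{t,i},R_{t,i}$ belong to the call at $\hat x_{t,i}$.

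\emph{Feasibility of $x_t$.} In both branches, $x_{t+1}$ equals $x_t$ or $(1-\beta)x_t+\beta v$. By convexity of $\Gap$, inequality \eqref{eq:feas} and induction,
\[
\Gap(x_t)\le\eta\Big(2+R_0+\beta\sum_{1\le t'<t}R_{t'}\Big).
\]
Since $\beta\gamma(T-1)\le1$ and $14\gamma\le1$, we get
\begin{equation}\label{eq:xfeas}
\E\Gap(x_t)\le17\eta\qquad\forall t\in[T].
\end{equation}

\emph{The case $\rho\ge\eta\gamma$.} The values of $f$ on $X$ differ by at most one. Summing \eqref{eq:descent} therefore gives $\frac1T\sum_t\E[a_t]_+\le1/(\rho T)+14\gamma\le15\gamma$. By \eqref{eq:cert}, $\E[S_\rho(\bar x)]_+\le29\gamma\le\epsilon_o$. By \eqref{eq:xfeas}, $\E\Gap(\bar x)\le\epsilon_f$.

\emph{The case $\rho<\eta\gamma$.} Here $\eta\gamma/2\le\beta\le\eta\gamma$. A reset does not increase the potential \eqref{eq:Phi}: if $\norm{x-\hat x}>2\eta$, then $\Phi(x,\hat x)\ge f(\hat x)+\norm{x-\hat x}\ge\Phi(x,x)$. During iteration $t$, after the reset, the two copies move by vectors $\Delta$ and $\hat\Delta$ of norm at most $\beta$. The resulting change in $\Phi$ equals
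\[
\ip{c_t}{\Delta}+\big[f(\hat x_{t,J+1})-f(\hat x_{t,1})-\ip{c_t}{\hat\Delta}\big]+\frac{\norm{\Delta-\hat\Delta}^2}{2\eta}.
\]
By \eqref{eq:descent}, this is at most
\[
-2\beta\,([a_t]_+-R_t)-3\rho\sum_{i=1}^J([a_{t,i}]_+-R_{t,i})+2\beta\gamma .
\]
The potential starts at $f(x_1)$ and never falls below $f(x_1)-1$. Sum over $t$, divide by $\beta T=\rho JT$, and take expectations. For the uniformly random pair $(t,i)$, we obtain
\begin{equation}\label{eq:sum}
\E\big(2[a_t]_++3[a_{t,i}]_+\big)\le\frac1{\beta T}+70\gamma+2\gamma\le73\gamma .
\end{equation}
The zero operator has the solution set $X$. Thus \eqref{eq:cert} provides a vector $g\in H_\rho(\hat x_{t,i})$ such that, for all $y\in X_F^*$,
\[
\ip{g-c_t}{\hat x_{t,i}-y}\le3([a_{t,i}]_++R_{t,i}),\qquad\ip{c_t}{x_t-y}\le2([a_t]_++R_t).
\]
Moreover, $\ip{c_t}{\hat x_{t,i}-x_t}=\ip{c_t}{\hat x_{t,i}-\hat x_{t,1}}-\eta\norm{c_t}^2\le2\beta$. The sum of these three inequalities bounds $\ip{g}{\hat x_{t,i}-y}$. With \eqref{eq:sum}, it gives
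\[
\E[S_\rho(\bar x)]_+\le73\gamma+70\gamma+2\beta\le145\gamma\le\epsilon_o .
\]
Since $\norm{\hat x_{t,i}-x_t}\le2\eta+\beta\le3\eta$ and $\Gap$ is $1$-Lipschitz, \eqref{eq:xfeas} gives $\E\Gap(\bar x)\le20\eta=\epsilon_f$.

\emph{Counting the calls.} Both branches use $(T+1)Wm$ inner samples, where $T\le2/(\beta\gamma)$ and $\beta\ge\frac12\max\{\rho,\eta\gamma\}$. They use $TW\beta/\rho\le2W/(\rho\gamma)$ outer samples. This proves \eqref{eq:upper}. A call of \Step\ needs $W(m+1)$ projections. With the zero operator it needs only $W$, because then $z_{j,k}=u_{j+1}$ for all $k$.
\end{proof}

\subsection{Analysis of Lemma \ref{lem:chain}}
We first record the derivatives of $\Psi$. For a fixed round $i$, omit the index $i$ on the stage coordinates, write $\bar x_{B+1}:=\bar\kappa_i$, and put
\[
\alpha_t=\Gamma(\bar w_{t-1})\Lambda'(\bar x_t),\qquad\sigma_t=\Gamma'(\bar w_t)\Lambda(\bar x_{t+1}),\qquad\pi_t=q'\big(\bar x_t-q(\bar w_t)-1\big).
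\]
These numbers are nonnegative, and
\begin{equation}\label{eq:dP}
\frac{\partial P_i}{\partial x_t}=\alpha_t+\pi_t\in[0,2],\qquad
\frac{\partial P_i}{\partial w_t}=\sigma_t-\pi_tq'(\bar w_t)\in[-1,28],\qquad
\frac{\partial P_i}{\partial\kappa_i}=\alpha_{B+1}\in[0,1].
\end{equation}
In particular, $\norm{\nabla_{x,w}P_i}\le29\sqrt B$. Also, $0\le P_i\le2\norm{x}_1+\frac72h\le24$ on $X_0$.

Let $\nu_i=\kappa_{\ge i}/\tau_i$, with $\nu_i=0$ if $\tau_i=0$, and let $P_{I+1}=0$. Then
\begin{equation}\label{eq:dPsi}
\nabla_{x,w}\Psi=\sum_i\omega_i\nabla_{x,w}P_i,\qquad
\nabla_\kappa\Psi=\sum_ib_i\nu_i+\sum_i\omega_i\nabla_\kappa P_i,
\end{equation}
where $b_i=1000\,U'(\tau_i)+\Gamma'(\tau_i-1)(P_{i+1}-P_i)$. The second term of $b_i$ has absolute value at most $192$. It is nonzero only if $\tau_i\in[1,\frac54]$, where $U'=1$. Hence
\begin{equation}\label{eq:b}
0\le b_i\le1192,\qquad b_i\ge808\ \text{ if }\tau_i\in[h,3],\qquad b_i=\omega_i=0\ \text{ if }\tau_i\ge4 .
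\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
(a) Near $\tau_i=0$ we have $U(\tau_i)=\tau_i^2/(2h)$ and $\Gamma(\tau_i-1)=0$. Thus $f_0$ is continuously differentiable, and so is $Y$. Since $\ell I\le1$ and $\ell\sqrt B\le1$, relations \eqref{eq:dP}--\eqref{eq:b} give
\[
\norm{\nabla f_0}\le2+\ell\big(1192\,I+29\sqrt B+1\big)\le1300 .
\]
Because $w\ge0$ and $q'(t)^2\le[t]_+$, we have
\begin{equation}\label{eq:Y}
0\le Y\le\ell\norm{x}_1\le10\ell\le\tfrac14,\qquad\norm{\nabla Y}^2\le2\ell^2\norm{x}_1/h\le20 .
\end{equation}
The three terms of \eqref{eq:F0} are orthogonal, so $\norm{F_0}^2\le20(\frac98)^2+(\frac54)^2+\frac14\le36$. If $x=w$, then $Y=0$, so $F_0$ vanishes when in addition $s=\lambda=0$.

For monotonicity, take $z,z'\in X_0$ and put $d_1=-(s-s')$, $d_2=Y(z)-Y(z')$ and $d_3=\lambda-\lambda'$. Convexity of $Y$ gives $\ip{\nabla Y(z')}{z-z'}\le d_2\le\ip{\nabla Y(z)}{z-z'}$. The coefficient $Y/2+\lambda$ is nonnegative at both points. Therefore
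\[
\ip{F_0(z)-F_0(z')}{z-z'}\ge\Big(\frac{d_2}2+d_3\Big)d_2+\Big(\frac{d_1}2+d_2+d_3\Big)d_1+\frac{d_3^2}2=\frac{(d_1+d_2+d_3)^2}{2}\ge0 .
\]

(b) Since $k<d$, we have $\lambda=0$. The $\lambda$ and $\kappa$ entries of $F_0(z)$ are zero. Its $x_{i,t}$ and $w_{i,t}$ entries are $\pm\frac12Y\ell\,q'(\bar x_{i,t}-\bar w_{i,t})$. They vanish when $x_{i,t}=0$, and they are at most $5\ell^2$ in absolute value by \eqref{eq:Y}. This proves the claims about $F_0$.

For $f_0$, consider a coordinate with index greater than $k$. That coordinate and all later ones are zero, and \eqref{eq:dP}--\eqref{eq:dPsi} give the following.
\begin{itemize}
\item For $w_{i,t}$ or $\lambda$, the partial derivative of $\Psi$ is zero.
\item For $x_{i,t}$, it equals $\omega_i\Gamma(\bar w_{i,t-1})\in[0,1]$.
\item For $\kappa_i$, it equals $\omega_i\Gamma(\bar w_{i,B})\in[0,1]$.
\end{itemize}
If the index exceeds $k+1$, the preceding coordinate is zero as well. Then the factor $\Gamma$ vanishes, except for a coordinate $x_{i,1}$. In that case $i\ge2$ and $\tau_{i-1}=0$, so $\omega_i=0$.
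\end{proof}

\subsection{Analysis of Lemma \ref{lem:key}}
\begin{proof}
We first show that
\begin{equation}\label{eq:gapY}
\Gap(z)\ge\tfrac12\big(Y(z)-\tfrac s2\big).
\end{equation}
If $s>\frac12$, the right-hand side is negative by \eqref{eq:Y}. Otherwise $\tilde z=z+\frac12(e_s+e_\lambda)$ belongs to $X_0$, and \eqref{eq:F0} gives $\ip{F_0(\tilde z)}{z-\tilde z}=\frac12\big(Y(z)+\frac{\lambda-s}2\big)$. This proves \eqref{eq:gapY}.

We will construct a point $y\in X_0$ with $y_s=y_\lambda=0$ and $y_x=y_w$ such that
\begin{equation}\label{eq:goal}
\ip{\nabla\Psi(z')}{y-z}\ge\frac18-\frac{4Y(z)}{\ell}\qquad\text{for all }z'\in X_0\text{ with }\norm{z'-z}\le r .
\end{equation}
By Lemma~\ref{lem:chain}(a), such a point solves the inner VI. By \eqref{eq:f0}, \eqref{eq:goal} and \eqref{eq:gapY},
\[
\ip{\nabla f_0(z')}{z-y}\ge2s+\frac\ell8-4Y(z)\ge\frac\ell8-8\Gap(z).
\]
The point $y$ does not depend on $z'$, so this inequality extends to the closed convex hull of the gradients. It then gives \eqref{eq:key}.

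\emph{The keys of $y$.} Let $i_0$ be the first index with $\tau_{i_0}(z)\le5$; it exists because $\tau_I(z)=\kappa_I<2h$. We take $y_\kappa=\kappa_{\ge i_0}+u$, where $u\ge0$ and $\norm{u}\le1$ will be chosen below. Then $\norm{y_\kappa}\le6$. For $i<i_0$ we have $\tau_i(z')\ge4$. By \eqref{eq:dPsi} and \eqref{eq:b}, the vector $\nabla_\kappa\Psi(z')$ is nonnegative and supported on the indices $i\ge i_0$. Hence
\begin{equation}\label{eq:keypart}
\ip{\nabla_\kappa\Psi(z')}{y_\kappa-\kappa}=\ip{\nabla_\kappa\Psi(z')}{u}\ge0 .
\end{equation}

\emph{Case 1: $\tau_i(z)\in[2h,2]$ for some $i$.} Take $u=\nu_i(z)$ and $y_x=y_w=0$. We have $\tau_i(z')\in[h,3]$ and
\[
\ip{\nu_i(z')}{u}\ge\frac{\tau_i(z)-r}{\tau_i(z)+r}\ge\frac12 .
\]
By \eqref{eq:b}, the quantity \eqref{eq:keypart} is at least $404$. All entries of $\nabla_{x,w}\Psi(z')$ are at most $28$, so the coordinates $(x,w)$ contribute at least $-28\norm{(x,w)}_1\ge-280$. This proves \eqref{eq:goal}.

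\emph{Case 2: no $\tau_i(z)$ lies in $[2h,2]$.} Let $i$ be the first index with $\tau_i(z)<2h$. Then $\tau_{i'}(z')\ge\frac54$ for $i'<i$, and $\tau_{i'}(z')\le3h\le1$ for $i'\ge i$. At $z'$, the weight $\omega_i$ therefore equals one and all other weights vanish. In particular, $\nabla_{x,w}\Psi(z')=\nabla_{x,w}P_i(z')$.

Let $y^0$ be the vector of stage coordinates that equals $4h$ in round $i$ and zero in the other rounds. From here on, the barred variables and $\alpha_t,\sigma_t,\pi_t$ refer to round $i$ at the point $z'$. By \eqref{eq:dP},
\begin{multline*}
\ip{\nabla_{x,w}P_i(z')}{y^0-(x',w')}\\
=h\sum_{t=1}^B\Big[\alpha_t(4-\bar x_t)+\sigma_t(4-\bar w_t)+\pi_t\big(1-q'(\bar w_t)\big)(4-\bar w_t)-\pi_t(\bar x_t-\bar w_t)\Big].
\end{multline*}
The first three terms in the bracket are nonnegative, because $\alpha_t=0$ for $\bar x_t\ge4$, and $\sigma_t=1-q'(\bar w_t)=0$ for $\bar w_t\ge1$. If $\pi_t>0$, then $\bar x_t>q(\bar w_t)+1\ge\bar w_t+\frac12$, and so $\bar x_t-\bar w_t\le4q(\bar x_t-\bar w_t)$. The whole expression is thus at least $-4V_i(z')$.

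The function $V_i$ is $\sqrt{2B}$-Lipschitz, and $\norm{\nabla_{x,w}P_i}\le29\sqrt B$. Since $35\sqrt B\,r\le35\sqrt h/300\le\frac18$, it follows that
\begin{equation}\label{eq:base}
\ip{\nabla_{x,w}\Psi(z')}{y^0-(x,w)}\ge-4V_i(z)-35\sqrt B\,r\ge-\frac{4Y(z)}\ell-\frac18 .
\end{equation}
It remains to gain an additional $\frac14$.

Suppose first that $z$ has $w_{i,t}\ge h/2$ for all $t\in[B]$. Take $(y_x,y_w)=y^0$, and let $u$ be the coordinate vector of $\kappa_i$. At $z'$ we have $\bar w_B\ge\frac14$ and $\bar\kappa_i\le3$, so $\alpha_{B+1}=1$. The quantity \eqref{eq:keypart} is then at least one.

Otherwise, let $t$ be the first stage at which $z$ has $w_{i,t}<h/2$. Take $u=0$, and obtain $(y_x,y_w)$ from $y^0$ by adding one to both coordinates of this stage. Then $\norm{(y_x,y_w)}_1=2(4hB+1)=10$, so $y\in X_0$. At $z'$ we have $\Gamma(\bar w_{t-1})=1$ and $\bar w_t\le\frac34$. By \eqref{eq:dP}, the two added units contribute
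\[
\alpha_t+\sigma_t+\pi_t\big(1-q'(\bar w_t)\big)\ge\alpha_t+\frac{\pi_t}4 .
\]
If $\bar x_t\le3$, then $\alpha_t=1$. If $\bar x_t>3$, then $\pi_t=1$. The contribution is therefore at least $\frac14$. In both situations, \eqref{eq:keypart} and \eqref{eq:base} give \eqref{eq:goal}.
\end{proof}

\subsection{Analysis of Theorem \ref{thm:lower}}
\begin{proof}
\emph{Parameters.} By \eqref{eq:scale}, it suffices to construct instances with the constants
\[
D=17,\qquad C_H=2000,\qquad C_F=250\,\epsilon_o/\epsilon_f\ge250 .
\]
Put $\ell=64DC_H\epsilon_o$ and $r=D\rho$. In these units, the output $z^{\rm out}$ of a successful algorithm satisfies $\E\Gap(z^{\rm out})\le DC_F\epsilon_f=\ell/512$ and $\E[S_r(z^{\rm out})]_+\le DC_H\epsilon_o=\ell/64$. Hence
\begin{equation}\label{eq:success}
\E\big([S_r(z^{\rm out})]_++8\Gap(z^{\rm out})\big)\le\frac\ell{32}.
\end{equation}
Take $B=\lfloor1/\max\{\ell^2,300r\}\rfloor$ and $h=1/B$. If $c$ is small enough, then $\ell\le1/40$, $B\ge3$, $h\ge\ell^2$ and $r\le h/300$, so Lemmas~\ref{lem:chain} and~\ref{lem:key} apply. Define
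\[
T=IB,\qquad p_F=(10\ell^2/C_F)^2,\qquad p_H=\ell^2 .
\]
We have $T\ge120$ and $T=\Omega\big(1/(\epsilon_o\max\{\rho,\epsilon_o^2\})\big)$, while $p_F=\Theta(\epsilon_f^2\epsilon_o^2)$ and $p_H=\Theta(\epsilon_o^2)$. After decreasing $c$ if necessary, \eqref{eq:lower} implies
\begin{equation}\label{eq:budget}
p_FN_F\le T/2\qquad\text{or}\qquad p_HN_H\le T/2 .
\end{equation}

Let $N=N_F+N_H+1$ and $p'=1/(10N)$. By uniform continuity, there is $\theta\in(0,h)$ such that, for $A\in\{F_0,\nabla f_0\}$ and $\zeta,\zeta'\in X_0$,
\begin{equation}\label{eq:theta}
\norm{\zeta-\zeta'}\le\theta\sqrt d\quad\Longrightarrow\quad\norm{A(\zeta)-A(\zeta')}^2\le p' .
\end{equation}
Finally, choose an integer $K\ge1000\,Nd/\theta^2$.

\emph{Hiding the coordinates.} Replace every coordinate except $s$ by a block of $K$ copies. Let $X$ be the set of nonnegative vectors in which $s\le1$, the copies of $(x,w)$ have total $\ell_1$ norm at most $10$, the copies of $\kappa$ have total Euclidean norm at most $6$, and the copies of $\lambda$ have Euclidean norm at most $1$. Its squared diameter is at most $1+200+72+2<D^2$.

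Draw independent uniform indices $J_2,\dots,J_d\in[K]$. Let $M$ be the linear isometry that keeps $s$ and sends coordinate $i\ge2$ to copy $J_i$ of block $i$. Then $MX_0\subset X$ and $M^\top X=X_0$. Define
\[
F(z)=MF_0(M^\top z),\qquad f(z)=f_0(M^\top z),\qquad H=\nabla f .
\]
The operator $F$ is monotone, and $M$ maps zeros of $F_0$ to zeros of $F$. The feasibility gap of $z$ equals that of $M^\top z$, and $H_r(z)$ is contained in the image under $M$ of the corresponding set at $M^\top z$. Since the point $y$ in the proof of Lemma~\ref{lem:key} is a zero of $F_0$, inequality \eqref{eq:key} holds at $z$ whenever $M^\top z$ satisfies the hypotheses of that lemma.

\emph{The oracles.} Let $(A,p)=(F_0,p_F)$ for the inner oracle and $(A,p)=(\nabla f_0,p_H)$ for the outer one. Given a query $z$, put $\zeta=M^\top z$ and
\[
k=\max\big(\{1\}\cup\{i:\zeta_i>\theta\}\big),\qquad\zeta^\circ=(\zeta_1,\dots,\zeta_k,0,\dots,0)\in X_0 .
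\]
Write $A(\zeta^\circ)=A^0+A^1$, where $A^0$ contains the first $k$ entries and $A^1$ the remaining ones, and put $A^2=A(\zeta)-A(\zeta^\circ)$. The oracle draws independent Bernoulli variables $\chi$ and $\chi'$ with means $p$ and $p'$, and returns
\begin{equation}\label{eq:answer}
M\Big(A^0+\frac{\chi}{p}A^1+\frac{\chi'}{p'}A^2\Big).
\end{equation}
This answer is unbiased. By Lemma~\ref{lem:chain} and \eqref{eq:theta}, its second moment is at most $36+C_F^2/4+1\le C_F^2$ for the inner oracle and $1300^2+2\le C_H^2$ for the outer oracle. Thus \eqref{eq:oracle} holds for every choice of the indices.

\emph{An idealized run.} Fix an algorithm. We compare its real run with an idealized run that uses the same seed, indices and variables $\chi$. The idealized run has a counter $L$, initially $1$. It answers each query by \eqref{eq:answer} after setting $\chi'=0$ and replacing $\zeta_i$ by zero for all $i>L$. It then increases $L$ by one if $\chi=1$ and coordinate $L+1$ has the type, inner or outer, of the oracle that was called.

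By Lemma~\ref{lem:chain}(b), each idealized answer is determined by the query, the variable $\chi$, and the indices $J_2,\dots,J_L$ for the updated value of $L$. Indeed, $k$ is at most the old value of $L$, and $A^1$ is supported on coordinate $k+1$. If this coordinate is new, it appears in the answer only when the counter increases.

Consequently, the idealized run does not depend on $J_i$ as long as $L<i$. A block of a point of $X$ has Euclidean norm at most $10$, so it has at most $100/\theta^2$ entries larger than $\theta$. For any given query, or for the output, the probability that $L<i$ and copy $J_i$ of block $i$ exceeds $\theta$ is thus at most $100/(\theta^2K)$. We take a union bound over at most $N$ points and $d$ blocks. With probability at least $9/10$, all queries and the output of the idealized run satisfy
\begin{equation}\label{eq:small}
(M^\top z)_i\le\theta\qquad\forall i>L,
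\end{equation}
where $L$ is the value of the counter at that time. Also, all variables $\chi'$ vanish with probability at least $9/10$. When both events occur, the truncation changes neither $k$ nor $\zeta^\circ$, and induction over the calls shows that the two runs coincide.

\emph{The counter does not reach the last key.} To reach $\kappa_I$, the counter must pass $T$ inner coordinates and at least $T$ outer coordinates. This requires at least $T$ calls with $\chi=1$ to each oracle. For the oracle that satisfies \eqref{eq:budget}, draw in advance the variables $\chi$ for its whole budget. Their sum has mean and variance at most $T/2$. By Chebyshev's inequality, it reaches $T$ with probability at most $2/T\le1/10$.

Hence, with probability at least $7/10$, the real output satisfies \eqref{eq:small} for a counter that has not reached $\kappa_I$. On this event, the $\kappa_I$ and $\lambda$ coordinates of $M^\top z^{\rm out}$ are at most $\theta<h$, and \eqref{eq:key} applies. Since $[S_r]_+$ and $\Gap$ are nonnegative,
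\[
\E\big([S_r(z^{\rm out})]_++8\Gap(z^{\rm out})\big)\ge\frac7{10}\cdot\frac\ell8>\frac\ell{32},
\]
where the expectation includes the random indices. Some fixed choice of the indices therefore violates \eqref{eq:success}.
\end{proof}

\end{document}
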